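# Order-Optimal Convergence of Incrementally Built STDMA Schedules under Central Coordination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast a spatial-reuse TDMA schedule can approach the utility-optimal allocation of end-to-end bandwidth. The schedule grows by one equal-length slot per iteration, no slot is ever removed, and at most one weighted-throughput scheduling problem is solved per slot. Soldati, Johansson and Johansson proved convergence in the limit for such a scheme, assuming that every link is a bottleneck and that the routing matrix has full row rank. We give a different, centrally coordinated scheme that needs neither assumption. Take a static network with $L$ links, concave nondecreasing utilities and an exact scheduler, and let $\Delta=116L+40$. For every $k>\Delta$, the first $k$ slots support $1-\Delta/k$ times a rate vector of at least optimal utility. No scheme can guarantee $\Delta<L-1$. Under weighted proportional fairness, the utility gap per unit weight is therefore $O(L/k)$ for $k\ge2\Delta$, with no logarithmic factor and no condition number. The guarantee extends to approximate schedulers and, under proportional fairness, to the rate of each individual flow, at a cost logarithmic in the approximation ratio or the weight ratio. The main tool is an online rounding method that follows infinitely many increasingly accurate fractional schedules while losing only $O(L)$ slots in total.

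**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; G.1.6 [Numerical Analysis]: Optimization.

**General Terms:** Algorithms, Theory.

**Keywords:** Wireless scheduling, network utility maximization, convergence rate, mathematical decomposition, online rounding.

## 1. INTRODUCTION

Multi-hop wireless networks with fixed nodes, such as mesh backhaul networks, are often operated by spatial-reuse TDMA (STDMA). A frame of equal slots is repeated, and each slot activates a group of links that can transmit together. Network utility maximization [10] says which end-to-end rates the frame should support, and column generation [9] computes an optimal mixture of groups. That mixture, however, uses arbitrary real slot lengths, and every new group costs the solution of a hard scheduling problem.

Soldati, Johansson and Johansson [18] proposed to build the frame incrementally. Their cross decomposition method solves one scheduling problem and appends one slot per iteration. Their main theorem states that the utility tends to the optimum. It assumes that all links are bottlenecks, that the routing matrix has full row rank and that the scheduler is exact, and it imposes a positive floor on the link rates. No rate of convergence is proved.

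Several rates have since been obtained for related schemes. Cross decomposition is a Frank–Wolfe method with uniform averaging, which has error $O(\log k/k)$ for smooth objectives [5]; see [14] for opportunistic scheduling. For Lipschitz objectives, drift-based scheduling reaches accuracy $\varepsilon$ in $O(1/\varepsilon^2)$ slots. This improves to $O(1/\varepsilon)$, with an instance-dependent constant, if the multiplier is unique, the dual function is locally polyhedral and a transient is discarded [19]. Li, Li and Eryilmaz [12] showed that the order $1/k$ cannot be beaten and gave a policy attaining it. The best exponent is thus known. Our aim is a $1/k$ bound whose constant depends only on the number $L$ of links, in the best possible way, and which covers logarithmic utilities and charges for every scheduling problem solved. We know of no earlier bound of this kind.

Two other lines of work come close. Cutting-plane methods find an accurate *fractional* solution with logarithmically many linear optimizations [8, 15], and a fixed fractional solution can be followed slot by slot with Adams's apportionment rule [1]. But this can lose about $L$ slots whenever the solution is refined, and refinement never ends. Steinitz-type theorems [2, 6], including the recent sharp Euclidean bound [17], keep the deviation from a target small in norm. But a small absolute shortfall can be a large relative one on a link with a small share. Prepaying a shortfall of $a$ slots per link by TDMA costs $aL$ slots, and in those theorems $a$ grows with $L$.

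This paper makes two contributions. The first is a one-sided online rounding theorem: fractional solutions of rapidly increasing accuracy can be followed forever, without removing a slot, at a total loss of $O(L)$ slots. The second is the resulting convergence theorem, which has relative error $O(L/k)$ for arbitrary routing and is optimal up to an absolute constant. We also show that cross decomposition has no bound depending on $L$ alone, even under the hypotheses of [18]. Our scheme differs from theirs in two respects that matter in practice. Its prices are computed by a coordinator, and it may append a previously found group instead of the latest one.

Section 2 sets up the model. Section 3 recalls cross decomposition and defines our measure of convergence. Section 4 presents the scheme and the main results, and Section 5 describes the rounding. Section 6 comments on implementation, Section 7 gives the lower bound and the comparison with [18], and Section 8 concludes. The proofs of the upper bounds are in the Appendix.

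## 2. NETWORK MODEL

The network is static and has links $l=1,\dots,L$. We write $d=L+1$. The symbols $\preceq$ and $\succeq$ denote coordinatewise inequalities, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Routes and utilities

Flow $p$ sends at rate $s_p\ge0$, and the vector of link loads is $Rs$. The routing matrix $R$ may be any nonnegative matrix without a zero column. Each utility $u_p:[0,\infty)\to[-\infty,\infty)$ is concave, nondecreasing, continuous, and finite on $(0,\infty)$. Put
$$u(s)=\sum_pu_p(s_p),\qquad \nu(c)=\max\{u(s): Rs\preceq c,\ s\succeq0\}.$$
*Weighted proportional fairness* is the case $u_p=w_p\ln s_p$ with $w_p>0$. In that case we write $W=\sum_pw_p$ and $w_{\min}=\min_pw_p$.

### 2.2 Transmission groups

A *group* is a vector of link rates that can be sustained during one slot. We measure each link in units of its peak rate and assume that it reaches this rate when it transmits alone. The groups thus form a compact set $\mathcal V\subseteq[0,1]^L$ that contains the unit vectors. The single-rate SINR model of [18] is the special case in which the groups are the indicator vectors of feasible link sets.

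With $\mathcal C=\operatorname{conv}\mathcal V$, the design problem is
$$u^\star=\max_{c\in\mathcal C}\nu(c).\tag{1}$$
Groups are found by calling a scheduler. Given prices $\lambda\succeq0$, an *$\alpha$-scheduler* returns some $v\in\mathcal V$ with
$$\lambda^Tv\ge\alpha\max_{c\in\mathcal C}\lambda^Tc.\tag{2}$$
The ratio $\alpha\in(0,1]$ is known, and $\alpha=1$ is the exact case. As in [13], the benchmark for an $\alpha$-scheduler is $u^\star_\alpha=\max_{c\in\mathcal C}\nu(\alpha c)$.

## 3. INCREMENTAL SCHEDULE CONSTRUCTION

A group is *known* if it is a unit vector or has been returned by the scheduler. In each iteration, an *incremental scheme* calls the scheduler at most once and appends one known group to the schedule. Slots are never removed or changed. We write $\bar c^{(k)}$ for the average of the first $k$ slots, and call their sum $k\bar c^{(k)}$ the *service*.

### 3.1 Cross decomposition

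The method of [18] starts from an initial schedule such as one TDMA round. It takes the optimal multipliers of the problem defining $\nu(\bar c^{(k)})$ as prices, calls an exact scheduler, and appends the answer. The bottleneck and rank assumptions make $\nu$ differentiable, and a constraint $\bar c^{(k)}\succeq\rho>0$ keeps the iterates in a compact set where the gradient is continuous. Theorem 4.1 of [18] then gives $\nu(\bar c^{(k)})\to u^\star$.

### 3.2 The overhead of a schedule

A utility gap depends on how the utilities are scaled, so we count lost slots instead. Let
$$U=\{z: z\succeq Rs\text{ for some }s\succeq0\text{ with }u(s)\ge u_\alpha^\star\}.\tag{3}$$
This is a convex, upward closed subset of $\mathbb R_+^L$. Say that $x\succeq0$ is *worth* $\tau$ if $\tau\le0$ or $x\in\tau U$. These two properties of $U$ give the following rule, which we use throughout.

> If $x$ is worth $\tau$, $x'$ is worth $\tau'$ and $a,a'\ge0$, then every vector $\succeq ax+a'x'$ is worth every number $\le a\tau+a'\tau'$.

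A schedule with $k$ slots has *overhead at most $\Delta$* if its service is worth $k-\Delta$. For $k>\Delta$ this means that
$$(1-\Delta/k)\,Rs\preceq\bar c^{(k)}\quad\text{for some }s\succeq 0\text{ with }u(s)\ge u^\star_\alpha.\tag{4}$$
For $\alpha=1$, the $k$ slots are then at least as useful as $k-\Delta$ slots of ideal time sharing.

## 4. DECOMPOSITION INTO PRICING AND ROUNDING

We separate the search for good groups from the decision of when to append them. The two parts communicate through plans. A *$\delta$-plan* is a convex combination of at most $d$ known groups that is worth $1-\delta$.

### 4.1 Finding plans

Plans come from Algorithm 1. It is the center-of-gravity method [11, 16] applied to the prices, with a primal solution recovered from the cuts in the spirit of [8, 15]. We use it as a tool and include its short analysis to keep the paper self-contained.

**Algorithm 1** Price Search

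1. Let $x=(1,\dots,1)$. Repeat $L$ times: call the scheduler with $\lambda_l=1/x_l$ and add the answer to $x$.
2. Let $\Omega_0=\{\lambda\succeq0:\lambda^Tx\le2L\}$.
3. For $n=1,2,\dots$:
   - Call the scheduler at the centroid $\lambda^n$ of $\Omega_{n-1}$, obtaining $v^n$.
   - Let $s^n$ maximize $u(s)$ subject to $s\succeq0$ and $(\lambda^n)^TRs\le(\lambda^n)^Tv^n$. Put $z^n=Rs^n$.
   - Let $\Omega_n=\{\lambda\in\Omega_{n-1}:\lambda^Tv^n\le\lambda^Tz^n\}$.
   - Solve the linear program (5). Stop if $\theta_n\ge1$.

The linear program is
$$\theta_n=\sup\Big\{\sum_{j\le n}\zeta_j:\ \zeta\succeq0,\ \sum_{j\le n}\zeta_jz^j\preceq y,\ y\in\operatorname{conv}(\text{known groups})\Big\}.\tag{5}$$
Lemma A.2 shows that, if $1/\delta$ is a power of two, a $\delta$-plan is available after at most
$$N(\delta)=7L+2L\lceil\log_2(1/\alpha)\rceil+2L\log_2(1/\delta)\tag{6}$$
calls.

### 4.2 The complete scheme

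For $i=1,2,\dots$ define
$$\sigma_i=2^{-i^2},\qquad A_i=4^i/\sigma_i^2,\qquad \delta_i=4^{-i}A_i^{-2\cdot4^i}.\tag{7}$$
In particular, $A_1=16$ and $\delta_1=2^{-34}$.

**Algorithm 2** Incremental Scheduling

1. Append $N(\delta_1)$ TDMA slots, advancing Algorithm 1 by at most one call per slot.
2. For each *epoch* $t=1,2,\dots$:
   - Give the $\delta_t$-plan to Algorithm 3, which returns an ordered batch of slots.
   - Append the batch slot by slot. Meanwhile, advance Algorithm 1 by one call per slot until a $\delta_{t+1}$-plan is available.

**THEOREM 4.1.** *For every network of Section 2 and every $\alpha$-scheduler, Algorithm 2 is a well-defined incremental scheme. For every $k$, its first $k$ slots have overhead at most*
$$\Delta=116L+40+2L\lceil\log_2(1/\alpha)\rceil.$$
*They use $O\big(L\log(2/\alpha)+L\log(2+k/L)\big)$ scheduler calls in total.*

PROOF. See Appendix. □

**COROLLARY 4.2.** *Under weighted proportional fairness, for every $k>\Delta$,*
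$$\nu(\bar c^{(k)})\ge u^\star+W\ln\alpha+W\ln(1-\Delta/k).$$
*More generally, if $\alpha=1$ and every $u_p$ tends to $-\infty$ at zero, as in [18], then $u^\star-\nu(\bar c^{(k)})=O(1/k)$, with a constant that may depend on the instance.*

PROOF. See Appendix. □

Strong concavity turns a utility gap of order $1/k$ only into an error of order $1/\sqrt k$ in the individual rates. With more accurate plans, each flow gets the order $1/k$.

**THEOREM 4.3.** *Assume weighted proportional fairness and an exact scheduler, and let $s^\star$ be the optimal rate vector. There is an incremental scheme such that*
$$(1-\Delta'/k)\,Rs^\star\preceq\bar c^{(k)}\qquad\text{for all }k,$$
*where $\Delta'=188L+40+2L\lceil\log_2(W/w_{\min})\rceil$.*

PROOF. See Appendix. □

## 5. PRINCIPLES OF APPEND-ONLY ROUNDING

To keep every link served, fractional numbers of slots must be rounded up. Each plan then leaves up to $d$ slots of unused service. Later plans may use other groups, so these leftovers can accumulate, and they cannot be taken back.

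We recycle them instead. The groups of all plans lie in a space of dimension $d$, so most leftovers can be exchanged for service from other plans. Revising an old plan in this way requires running it a little longer, which is slightly wasteful because it is less accurate. We therefore give each plan a share of the $d$ dimensions, and start revisions only when some share has dropped noticeably.

### 5.1 Blocks and dust

Let $\beta$ be the weight vector of the $\delta_i$-plan. A *block of level $i$* uses group $g$ in the amount $T_i\beta_g$. The group is *heavy* if $T_i\beta_g\ge A_i$ and *light* otherwise. We fix
$$T_i\in\{dA_i^m:\ m=4^i+1,\dots,2\cdot4^i\}\tag{8}$$
so as to minimize the sum of the fractional parts of the light amounts.

These fractional parts, and some other small amounts of groups, are called *dust*. Dust is served by a *covering rule* that uses an exponential potential in the style of [20]. The rule keeps a vector $q\in\mathbb R^L$, equal to the dust received minus the slots bought, and initially zero. A group $v$ is *due* if $\sum_lv_le^{q_l}\ge1$. An amount of $v$ is added to $q$ continuously, pausing to buy slots of $v$ for as long as $v$ is due. When all dust of the epoch has been added, the rule buys due unit vectors until none is due.

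### 5.2 Exchanges between levels

We represent a group $v$ by $(v,1)\in\mathbb R^d$, so that the last coordinate of a combination is its length in slots. Let $M_i$ be the matrix whose columns represent the heavy groups of level $i$. It has at most $d$ columns. In epoch $t$, form
$$B=[\,M_1/\sigma_1\ \cdots\ M_t/\sigma_t\,].$$
Let $Q$ be the orthogonal projector onto the row space of $B$, and let $Q_i$ be its diagonal block for level $i$. The *share* of level $i$ is $\kappa_i(t)=\operatorname{tr}Q_i$, the sum of the leverage scores of its columns. Let $E_i(t)$ be the span of the eigenvectors of $Q_i$ with eigenvalue at most $1/2$.

Lemma A.5 extends each $\mu\in E_i(t)$ to an *exchange* $h=(h_1,\dots,h_t)$ with
$$h_i=\mu,\qquad \sum_{j\le t}M_jh_j=0,\qquad \|h_j\|\le\frac{\sigma_i}{\sigma_j}\|\mu\|.\tag{9}$$
An exchange changes neither service nor length. Its effect on older levels is tiny. Its effect on newer levels can be large, but their heavy amounts are large as well.

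### 5.3 The rounding procedure

For the heavy groups of level $i$ we store a real vector $f_i$ of target amounts and an integer vector $n_i$ of slots issued so far. A level $i<t$ is *stale* in epoch $t$ if
$$\kappa_i(t')-\kappa_i(t)>d\,2^{-i},$$
where $t'$ is the last epoch in which it was processed.

**Algorithm 3** Rounding, Epoch $t$

1. Create level $t$ from the $\delta_t$-plan, with $f_t=n_t=0$. Let $i_0$ be the smallest stale level, or $t$ if there is none.
2. For $i=i_0,\dots,t$, in this order, make the following *pass*:
   - (a) Open one block of level $i$. Add the heavy amounts to $f_i$. Put the integer parts of the light amounts in the batch, and send their fractional parts to the dust.
   - (b) Replace $f_i$ by the coordinatewise maximum of $f_i$ and $n_i$.
   - (c) Choose a vertex $\mu$ of the polytope $\{\mu\in E_i(t):\lfloor f_i\rfloor\preceq f_i+\mu\preceq\lceil f_i\rceil\}$, and let $h$ be its exchange.
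   - (d) For $j\ge i$, add $h_j$ to $f_j$. For $j<i$, send the positive part $h_j^+$ to the dust.
   - (e) Put the slots $\lceil f_i\rceil-n_i$ in the batch, and set $n_i=\lceil f_i\rceil$.
3. Apply the covering rule to the new dust, and put the slots bought in the batch.
4. Order the batch as in Lemma A.6.

**THEOREM 5.1.** *Define worth with respect to any nonempty, convex, upward closed set $U\subseteq\mathbb R^L_+$. Suppose that Algorithm 3 receives an arbitrary $\delta_t$-plan at the start of each epoch $t$. Then every prefix of its output has overhead at most $41L+40$, and batch $t$ has at least $d\,(A_t^{4^t+1}-52)$ slots.*

PROOF. See Appendix. □

The rounding uses neither $U$ nor future plans, and the plans may depend on its earlier output.

## 6. IMPLEMENTATION ASPECTS

Algorithm 2 needs a coordinator that stores the known groups. We count scheduler calls and slots, and treat centroids, the rate problems in Algorithm 1 and linear algebra as exact computations. The constants are chosen for simple proofs, and the guarantee is informative only when $k>\Delta$. The result determines what incremental scheduling can achieve; it is not a distributed protocol.

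The horizon need not be known. Stopping after any number $M$ of slots gives a frame that can be repeated, with relative loss at most $\Delta/M$ in the sense of (4).

A protocol may require every negotiated group to be transmitted at once. Inserting these slots raises the overhead by at most the number of calls. For an exact scheduler the bound then becomes $O(L\log(2+k/L))$.

## 7. EXAMPLES

Both examples have single-rate links, logarithmic utilities and an exact scheduler. They belong to the SINR model of [18], in which the gain constants are free parameters.

### 7.1 A lower bound for every scheme

**PROPOSITION 7.1.** *For every $L$ there is a network with one flow of unit weight in which every $k$-slot schedule has overhead at least $k\bmod L$ and utility gap at least $(k\bmod L)/k$.*

PROOF. Let the flow traverse a path of $L$ links, with cross gains so large that no two links can be active together. The optimal rate is $1/L$. Some link receives at most $\lfloor k/L\rfloor$ slots, so the service is worth at most $L\lfloor k/L\rfloor=k-(k\bmod L)$. The gap bound follows from $-\ln(1-a)\ge a$. □

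Hence a bound valid for all $k$ must have $\Delta\ge L-1$. For exact schedulers, Theorem 4.1 and the first part of Corollary 4.2 are optimal up to an absolute constant.

### 7.2 Comparison with cross decomposition

**PROPOSITION 7.2.** *For every $K$ there is a four-link network with $W\le4$, satisfying all hypotheses of [18], on which cross decomposition has utility gap above $0.1$ for all $4\le k\le K$. Here it starts from one TDMA round and uses a floor $\rho\le1/6$. Without the bottleneck and rank hypotheses, there is a network and a valid choice of multipliers for which the gap persists forever.*

PROOF. Links 1, 2, 3 form a path, and link 4 is disjoint from it. Take direct gains 1, small noise, and cross gains $2/(3\gamma)$, where $\gamma$ is the SINR target. Any two node-disjoint links can then be active together, but no three. The maximal groups are $\{1,3\},\{1,4\},\{2,4\},\{3,4\}$.

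A flow of weight 2 uses the whole path, and a flow of weight 1 uses link 4. Each link $l\le3$ also carries a one-hop flow of weight $\varepsilon^l$. For $\varepsilon>0$ every link has its own flow, so the hypotheses of [18] hold.

Fix link rates $c\succ0$ and let $a$ be the rate of the long flow. The optimality conditions are
$$\lambda_l=\frac{\varepsilon^l}{c_l-a}\quad(l\le3),\qquad \lambda_1+\lambda_2+\lambda_3=\frac2a,\qquad\lambda_4=\frac1{c_4}.$$
As $\varepsilon\to0$ they force $a\to\min_{l\le3}c_l$. The price of the path concentrates on the least-served path link $l^*$ of smallest index. At the limiting prices, $\{l^*,4\}$ is the unique best group.

So, for small $\varepsilon$, the method cycles through $\{1,4\},\{2,4\},\{3,4\}$ up to slot $K$. All average link rates stay at least $1/6$, so the floor has no effect. Each slot serves at most one path link, and hence the utility is at most $-2\ln3$. Alternating $\{1,3\}$ and $\{2,4\}$ gives a utility that tends to $-3\ln2$ as $\varepsilon\to0$. The difference is $\ln(9/8)>0.1$.

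If the three small flows are deleted, the limiting prices are valid multipliers, and the cycle can continue forever. □

On all of these networks, Algorithm 2 has gap at most $-4\ln(1-504/k)$ for $k>504$.

## 8. CONCLUSIONS

With an exact scheduler and central coordination, the best overhead that an incremental STDMA scheme can guarantee at every schedule length is $\Theta(L)$. The upper bound holds for arbitrary routing and concave nondecreasing utilities, with no smoothness, bottleneck or rank assumption. It rests on a rounding method in which all plans, old and new, share a single budget of $L+1$ dimensions.

We do not know whether overhead $O(L)$ is possible with link-local price updates, or when every negotiated group must be appended. We also do not know whether the logarithms of $1/\alpha$ and $W/w_{\min}$ are necessary.

## APPENDIX

### Convergence of the price search

We use Grünbaum's theorem [7]: a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Let
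$$D=\{\lambda\succeq0:\lambda^Tv\le1\text{ for all }v\in\mathcal V\}.$$
The box inside $D$ used below is standard for antiblocking sets [4].

**LEMMA A.1.** $\operatorname{vol}\Omega_0\le(8/\alpha)^L\operatorname{vol}D$.

PROOF. Let $c^\circ\succ0$ maximize $\sum_l\ln c_l$ over $\mathcal C$. Optimality gives $\sum_lv_l/c_l^\circ\le L$ for all $v\in\mathcal V$. So $D$ contains the box $\prod_l[0,1/(Lc_l^\circ)]$.

During step 1 of Algorithm 1, let $G=\prod_l(x_l/c^\circ_l)^{1/L}$. Since $v_l\le1\le x_l$, adding an answer $v$ raises $\ln G$ by
$$\frac1L\sum_l\ln\Big(1+\frac{v_l}{x_l}\Big)\ge\frac{\ln2}L\sum_l\frac{v_l}{x_l}\ge\frac{\alpha\ln2}{L}\sum_l\frac{c_l^\circ}{x_l}\ge\frac{\alpha\ln2}{G}.$$
The last two steps use (2) and the AM–GM inequality. Thus each call raises $G$ by at least $\alpha\ln2$, and finally $G\ge\alpha L\ln2$. As $\operatorname{vol}\Omega_0=(2L)^L/(L!\prod_lx_l)$,
$$\frac{\operatorname{vol}\Omega_0}{\operatorname{vol}D}\le\frac{L^L}{L!}\Big(\frac{2L}{G}\Big)^L\le\Big(\frac{2e}{\alpha\ln2}\Big)^L\le\Big(\frac8\alpha\Big)^L.\qquad\square$$

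**LEMMA A.2.** *If $1/\delta$ is a power of two, Algorithm 1 yields a $\delta$-plan within $N(\delta)$ calls.*

PROOF. Suppose that $\Omega_{n-1}$ has nonempty interior, as $\Omega_0$ does. Then $\lambda^n\succ0$, so $s^n$ exists. By (2), a rate vector attaining $u_\alpha^\star$ is feasible in the problem defining $s^n$. Hence $z^n\in U$.

A feasible $y$ in (5) is therefore worth $\sum_j\zeta_j$, and by Carathéodory's theorem it is a convex combination of at most $d$ known groups. If $\theta_n\ge1$, we have a $0$-plan.

Otherwise we have a $(1-\theta_n)$-plan. Linear programming duality gives $\lambda\succeq0$ with $\lambda^Tz^j\ge1$ for all $j\le n$, and $\lambda^Tv\le\theta_n$ for all known $v$. Every $\lambda'\in\lambda+(1-\theta_n)D$ then satisfies $\lambda'^Tv\le1\le\lambda'^Tz^j$. Since $x$ is a sum of $2L$ known groups, it follows that
$$\lambda+(1-\theta_n)D\subseteq\Omega_n.$$
In particular, $\Omega_n$ has nonempty interior.

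Moreover, $\theta_n<1$ implies $z^n\ne v^n$, and $(\lambda^n)^T(z^n-v^n)\le0$ by construction. Grünbaum's theorem gives $\operatorname{vol}\Omega_n\le(1-1/e)\operatorname{vol}\Omega_{n-1}$. With Lemma A.1 we obtain
$$1-\theta_n\le(8/\alpha)(1-1/e)^{n/L}\le(8/\alpha)\,2^{-n/(2L)}.$$
This is at most $\delta$ for $n=N(\delta)-L$. □

### Analysis of the rounding

**LEMMA A.3.** *A block of level $i$ is worth $T_i-d4^{-i}$. The fractional parts of its light amounts sum to at most $3d4^{-i}$.*

PROOF. The block is worth $T_i(1-\delta_i)$, and $T_i\delta_i\le d4^{-i}$ by (7) and (8).

As $T_i$ runs through the $4^i$ candidates in (8), the amounts of a fixed group form a geometric progression with ratio $A_i\ge16$. At most one term lies in $[1,A_i)$, and the terms below 1 sum to at most 2. So this group contributes at most 3 over all candidates together. There are at most $d$ groups, and the best candidate is no worse than the average. □

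**LEMMA A.4.** *If dust of total length $m$ has been received, the covering rule has bought at most $1.6(L+m)$ slots. At the end of each epoch, their service dominates that of the dust.*

PROOF. Let $\Psi=\sum_le^{q_l}$, which is initially $L$. A group is added only while it is not due, so $\Psi$ grows by at most 1 per unit of dust. Buying a due group $v$ lowers $\Psi$ by
$$\sum_le^{q_l}(1-e^{-v_l})\ge(1-1/e)\sum_lv_le^{q_l}\ge1-1/e.$$
Since $\Psi>0$, there are at most $(L+m)/(1-1/e)$ purchases. At the end of an epoch no unit vector is due, so $q\prec0$. □

**LEMMA A.5.** *The shares $\kappa_i(t)$ are nonnegative and nonincreasing in $t$, and $\sum_{i\le t}\kappa_i(t)\le d$. The space $E_i(t)$ has codimension at most $2\kappa_i(t)$. Every $\mu\in E_i(t)$ has an exchange satisfying (9).*

PROOF. We have $\sum_i\kappa_i(t)=\operatorname{rank}B\le d$. The diagonal entry of $Q$ belonging to a column $b$ of $B$ equals $\min\{\|\xi\|^2:B\xi=b\}$. It cannot increase when columns are added. Since $Q_i$ is positive semidefinite, at most $2\operatorname{tr}Q_i$ of its eigenvalues exceed $1/2$.

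On $E_i(t)$, the map $I-Q_i$ has an inverse of norm at most 2. Let $\xi$ equal $\sigma_i(I-Q_i)^{-1}\mu$ in block $i$ and zero elsewhere. Define $h_j$ as block $j$ of $(I-Q)\xi$, divided by $\sigma_j$. Then $h_i=\mu$ and $\sum_jM_jh_j=B(I-Q)\xi=0$. Finally,
$$\sum_j\sigma_j^2\|h_j\|^2=\xi^T(I-Q)\xi=\sigma_i^2\,\mu^T(I-Q_i)^{-1}\mu\le2\sigma_i^2\|\mu\|^2.$$
Subtracting the term $j=i$ gives the bound in (9). □

The next lemma is the ordering argument of Grinberg and Sevast'yanov [6], in the form that we need.

**LEMMA A.6.** *Any $v_1,\dots,v_m\in\mathbb R_+^L$ can be ordered so that, for $L\le n\le m$, the sum of the first $n$ dominates $\frac{n-L}{m}\sum_{j=1}^mv_j$.*

PROOF. Assume $m\ge L$. We construct sets $\{1,\dots,m\}=S_m\supset\dots\supset S_L$ with $|S_n|=n$, each admitting weights $a\in[0,1]^{S_n}$ with
$$\sum_ja_j(v_j,1)=\frac{n-L}m\sum_{j=1}^m(v_j,1).\tag{10}$$
For $n=m$, take constant weights.

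Given $S_{n+1}$, consider the polytope of $a\in[0,1]^{S_{n+1}}$ satisfying (10) for $n$. It is nonempty, by scaling the previous weights. A vertex has at most $L+1$ coordinates strictly between 0 and 1. If it had no zero coordinate, then $n-L$ coordinates would equal 1 and the other $L+1$ would be positive. This contradicts $\sum_ja_j=n-L$. Deleting a zero coordinate gives $S_n$.

Order the vectors so that each $S_n$ is a prefix. The claim follows from (10), since $a_j\le1$ and $v_j\succeq0$. □

**LEMMA A.7.** *Over the whole run, level $i$ receives at most $2^{i+1}$ passes. Step (e) never asks for a negative number of slots. At the end of every epoch, $n_i=\lceil f_i\rceil$ for all levels and*
$$\sum_i\|n_i-f_i\|_1\le4d.$$

PROOF. A stale level $j$ is processed in the same epoch, and its share has dropped by more than $d2^{-j}$ since its previous pass. These drops occur over disjoint time intervals and total at most $d$. So level $j$ is stale fewer than $2^j$ times. After its first pass, level $i$ is processed only when some level $j\le i$ is stale. It therefore receives at most $1+\sum_{j\le i}2^j\le2^{i+1}$ passes.

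After step (b), $\lfloor f_i\rfloor\succeq n_i$. Steps (c) and (d) keep $f_i$ at or above that floor, so step (e) is valid.

Suppose that the last pass of level $i$ took place in epoch $t'$. As in [3], the vertex chosen in step (c) leaves at most $\operatorname{codim}E_i(t')\le2\kappa_i(t')$ nonintegral coordinates. Otherwise a nonzero vector of $E_i(t')$ would be supported on them, and we could move along it in both directions.

The vector $f_i$ changes only in passes of levels $j\le i$, and a pass of a level $j<i$ is followed by one of level $i$ in the same epoch. So at the end of epoch $t$, both $f_i$ and $n_i=\lceil f_i\rceil$ are as they were left by the last pass of level $i$. Either $t'=t$ or level $i$ was not stale, and thus $\kappa_i(t')\le\kappa_i(t)+d2^{-i}$. By Lemma A.5,
$$\sum_i\|n_i-f_i\|_1\le2\sum_{i\le t}\big(\kappa_i(t)+d2^{-i}\big)\le4d.\qquad\square$$

Define the *surplus* to consist of the amounts added in step (b), together with the negative parts $h_j^-$ for $j<i$ in step (d), where $h_j=h_j^+-h_j^-$. The surplus is used only for accounting.

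**LEMMA A.8.** *Over the whole run, the dust has length at most $14d$ and the surplus has length at most $10d$. At all times, the blocks opened so far are together worth their total length minus $2d$.*

PROOF. Consider one pass of level $i$. Since $\|\mu\|\le\sqrt d$ and each level has at most $d$ groups, (9) gives
$$\sum_{j<i}\|h_j\|_1\le d\,\sigma_i\sum_{j<i}2^{j^2}\le2d\,2^{(i-1)^2-i^2}=4d\,4^{-i}.\tag{11}$$

Let $H$ be the sum of the changes made to $f_i$ by earlier passes of the current epoch. By (9) and $\sum_j\sigma_j<1$, we have $\|H\|\le\sqrt d/\sigma_i$. At the start of the epoch, each coordinate of $n_i-f_i$ was at most 1. Step (a) adds at least $A_i$ to each coordinate of $f_i$. So step (b) adds at most
$$\big(|H_g|-(A_i-1)\big)^+\le\frac{H_g^2}{4(A_i-1)}\le\frac{H_g^2}{A_i}$$
to coordinate $g$. In total it adds at most $d/(\sigma_i^2A_i)=d4^{-i}$.

By Lemma A.3 and (11), the pass thus creates at most $7d4^{-i}$ of dust and at most $5d4^{-i}$ of surplus, and its block is worth its length minus $d4^{-i}$. Now sum over all passes, using Lemma A.7 and $\sum_{i\ge1}2^{i+1}4^{-i}=2$. □

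PROOF OF THEOREM 5.1. Let $Y_{\rm blk},Y_{\rm int},Y_{\rm dust},Y_{\rm sur}\in\mathbb R_+^d$ represent, respectively, all blocks opened, the integer parts of their light amounts, the dust and the surplus. Write $|Y|$ for the last coordinate. After every step,
$$\sum_iM_if_i+Y_{\rm int}+Y_{\rm dust}=Y_{\rm blk}+Y_{\rm sur}.\tag{12}$$
Indeed, steps (a) and (b) add the same vector to both sides. By (9), step (d) changes the left side by
$$\sum_{j\ge i}M_jh_j+\sum_{j<i}M_jh_j^+=\sum_{j<i}M_jh_j^-,$$
which is the change on the right.

Let $k_t$ and $X_t$ be the number and the service of all slots issued by the end of epoch $t$, with $k_0=0$ and $X_0=0$. These slots are the $n_i$, the integer parts of the light amounts, and the $b_t$ slots bought by the covering rule. Lemmas A.4 and A.8 give $b_t\le1.6(L+14d)\le24d$. The last coordinate of (12) gives
$$k_t=|Y_{\rm blk}|+|Y_{\rm sur}|-|Y_{\rm dust}|+\sum_i\|n_i-f_i\|_1+b_t.$$
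By Lemmas A.7 and A.8,
$$|Y_{\rm blk}|-14d\le k_t\le|Y_{\rm blk}|+38d.\tag{13}$$
Epoch $t$ opens a block of level $t$. Hence $k_t-k_{t-1}\ge T_t-52d$, which proves the claim about batch lengths.

We have $n_i\succeq f_i$, and the slots bought dominate the dust. So the first $L$ coordinates of (12) show that $X_t$ dominates the service of all blocks opened. By Lemma A.8 and (13), $X_t$ is worth $k_t-40d$.

It remains to treat a prefix that ends after $n$ of the $m=k_t-k_{t-1}$ slots of batch $t$. If $n<L$, its service dominates $X_{t-1}$, and so is worth $k_{t-1}+n-L-40d$. If $n\ge L$, put $\tau=(n-L)/m$. By Lemma A.6, the service dominates $(1-\tau)X_{t-1}+\tau X_t$, which is again worth $k_{t-1}+n-L-40d$. In both cases the overhead is at most $L+40d=41L+40$. □

### Convergence of the complete scheme

PROOF OF THEOREM 4.1. By Lemma A.2, the first plan is ready after the $N(\delta_1)=75L+2L\lceil\log_2(1/\alpha)\rceil$ initial slots.

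We check that each later plan is ready in time. Put $m=4^{t+1}\ge16$. Since $(t+2)^2\le m$,
$$\log_2(1/\delta_{t+1})=2(t+1)+4m(t+1)(t+2)\le8m^2.$$
Also, $A_t^{4^t+1}\ge16\cdot2^m\ge4096m^2$. By Theorem 5.1, batch $t$ therefore has at least
$$4L\log_2(1/\delta_{t+1})\tag{14}$$
slots. This exceeds $N(\delta_{t+1})-N(\delta_t)$. To make the timing precise, we regard the $\delta_{t+1}$-plan as available once $N(\delta_{t+1})$ calls have been made or Algorithm 1 has stopped. By induction, one call per slot then suffices.

The initial slots add at most their number to the overhead. Theorem 5.1 gives the bound $N(\delta_1)+41L+40=\Delta$.

If slot $k$ lies in epoch $t$, at most $N(\delta_{t+1})$ calls have been made, and $\log_2(1/\delta_{t+1})=O(4^tt^2)$. For $t\ge2$, the length of batch $t-1$ gives $k\ge LA_{t-1}^{4^{t-1}}$, that is,
$$\log_2(k/L)\ge2\cdot4^{t-1}t(t-1).$$
Before epoch 2, there are at most $N(\delta_2)=O(L\log(2/\alpha))$ calls. This proves the bound on the number of calls. □

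PROOF OF COROLLARY 4.2. By (4), $\nu(\bar c^{(k)})\ge u((1-\Delta/k)s)$ for some $s$ with $u(s)\ge u_\alpha^\star$. For weighted logarithms, $u(\theta s)=u(s)+W\ln\theta$ and $u_\alpha^\star=u^\star+W\ln\alpha$. This gives the first claim.

For the second claim, let $k\ge2\Delta$. Every coordinate of $Rs$ is at most 2, so $s$ is bounded above independently of $k$. Since $u(s)\ge u^\star$ and each $u_p$ tends to $-\infty$ at zero, $s$ is also bounded away from zero. Concave functions are Lipschitz on compact subintervals of $(0,\infty)$, so scaling $s$ by $1-\Delta/k$ costs $O(1/k)$. □

PROOF OF THEOREM 4.3. Let $y$ be a $\delta$-plan for the set (3), with $\delta\le1/2$. Then $y\succeq(1-\delta)Rs$ for some $s$ with $u(s)\ge u^\star$. As $y\in\mathcal C$, the rate vector $(1-\delta)s$ is feasible in (1).

Put $r_p=(1-\delta)s_p/s_p^\star$. Optimality of $s^\star$ gives $\sum_pw_p(r_p-1)\le0$. Also, $\sum_pw_p\ln r_p\ge W\ln(1-\delta)\ge-2W\delta$. Hence
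$$\sum_pw_p(r_p-1-\ln r_p)\le2W\delta.$$
Each bracket is nonnegative, and it is at least $(1-r_p)^2/2$ when $r_p\le1$. So $r_p\ge1-2\sqrt{W\delta/w_{\min}}$ for all $p$.

Now take
$$\delta=\tfrac14\,\delta_t^2\,2^{-\lceil\log_2(W/w_{\min})\rceil}.$$
Then $y\succeq(1-\delta_t)Rs^\star$, so $y$ is a $\delta_t$-plan for the set $U'=\{z:z\succeq Rs^\star\}$. Run Algorithm 2 with these more accurate plans. By (6), the initial phase takes $147L+2L\lceil\log_2(W/w_{\min})\rceil$ slots. Epoch $t$ needs at most $4L\log_2(1/\delta_{t+1})$ further calls, which fit by (14). Theorem 5.1, applied to $U'$, adds $41L+40$ to the overhead, for a total of $\Delta'$. □
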